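# LIMITS OF LIFTING FOR A CLASS OF SUBMODULAR UTILITY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Given $n$ binary variables, a weight vector $a$, and a concave function $f$, we study how closely lifted inequalities can approximate the constraint $w\le f(ax)$. We assume that $1\le -f''\le K$ for a constant $K$ and that the weights are evenly spread over $[1,2]$, as uniform random weights are with high probability. We consider all valid inequalities obtained, by any lifting procedure, from a facet of a restriction with at most $k$ free variables.

For large $n$ and $k^k\le n^{5/4}$, the best such inequality overestimates $f(ax)$ by $nk^{-k}$, up to a factor $2^{O(k)}$, at every point of $[1/4,3/4]^n$. On this box the lifted inequalities of Ahmed and Atamtürk are therefore optimal, up to a constant factor, among all liftings with bounded $k$. For uniform random weights, with high probability, no such inequality cuts the continuous relaxation over the box unless $k$ is linear in $n$. For an explicit linear objective there is a sharp threshold at $k=\log n/\log\log n$. Below it, $2^{\Omega(n)}$ of these inequalities are needed to bound the optimal value within an additive constant, even with integrality enforced. Above it, two suffice.

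*Keywords:* Submodular function maximization, lifting, strength of cutting planes, lower bounds, ill-conditioned matrices.

## 1. INTRODUCTION

Given a ground set $N=\{1,\dots,n\}$, positive weights $a\in\mathbb R^N$, and a concave function $f:\mathbb R\to\mathbb R$, consider the mixed-integer set
$$F:=\{(x,w)\in\{0,1\}^N\times\mathbb R:\ w\le f(ax)\}.$$
It is the hypograph of the submodular function $h(S)=f(a(S))$, where $a(S):=\sum_{i\in S}a_i$. Ahmed and Atamtürk [1] studied $F$ as a substructure of models for capital budgeting, facility location, and auctions. They strengthened the submodular inequalities of Nemhauser and Wolsey [14] by fixing variables and lifting them back. In their experiments the average root gap fell from 13% to 1%, although 39 of 135 instances remained unsolved. We ask how much more can be gained by better lifting.

**Stronger liftings.** Shi, Prokopyev, and Zeng [15] proved that the exact lifting functions of [1] are subadditive, and so obtained two families of facets of $\operatorname{conv}(F)$. Li, Wang, Chen, and Dai [11] start from a restriction with one free variable, and derive these facets as well as new ones. One could go further by changing the lifting order, by lifting many variables simultaneously [17], or by starting from a larger restriction.

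We treat these options together. Call a valid inequality *$k$-seeded* if it extends a nontrivial facet of a restriction of $F$ with at most $k$ free binary variables. The inequalities for $F$ mentioned above are all 1-seeded, and every nontrivial facet of $\operatorname{conv}(F)$ is $n$-seeded. Inequalities whose validity depends on side constraints, such as those of Yu and Ahmed [16], are outside our scope.

**Lower bounds for cutting planes.** Chvátal [3] proved exponential lower bounds for branch-and-bound on random knapsack problems. Gu, Nemhauser, and Savelsbergh [7] and Hunsaker and Tovey [9] gave knapsack instances that remain hard with simple lifted cover inequalities. Dey, Molinaro, and Wang [5] studied cuts with at most $k$ nonzero coefficients. The inequalities considered here may be dense, and validity is the only condition on their lifted coefficients. Our counting argument uses an averaging principle familiar from the hiding sets of Kaibel and Weltge [10]. We are not aware of earlier quantitative lower bounds for lifted inequalities for $F$, even when $k=1$.

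**The excess of an inequality.** We measure an inequality $w\le\ell(x)$ at a point $x$ by its *excess* $\ell(x)-f(ax)$. The benchmark is the gradient inequality of outer approximation [6], whose excess is zero at its point of tangency. Ljubić and Moreno [12] combine gradient and submodular cuts in computations.

Suppose that $n$ is large, that the weights are evenly spread over $[1,2]$ (Definition 2), and that $1\le-f''\le K$ on $[0,a(N)]$. We prove the following bounds at every $x\in[1/4,3/4]^N$.

| Family of inequalities | Smallest excess at $x$ |
|---|---|
| Submodular inequalities | $\Omega(n^2)$ |
| Lifted inequalities of [1] | $\Theta(n)$ |
| All $k$-seeded inequalities, for $k^k\le n^{5/4}$ | $nk^{-k}$, up to a factor $2^{O(k)}$ |

Thus the lifting in [1] gains a factor of order at least $n$ over the submodular inequalities, and no lifting from seeds of bounded size gains more than a further constant factor on this box.

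The lower bound comes from a trade-off: an inequality that cuts the continuous relaxation to a given depth somewhere must lie much farther above it in the middle of the cube. The matching construction uses the ill-conditioned 0-1 matrices of Alon and Vũ [2], which build on work of Håstad [8].

Section 2 gives a normal form for valid inequalities and some facts about subset sums. Section 3 proves the bounds in the table. Section 4 establishes the threshold at $k=\log n/\log\log n$ for constraint generation. Section 5 treats random instances. It shows that the facets over the central box need seeds of linear size, and it gives a lower bound for the exponential utility with independent random unit prices.

## 2. PRELIMINARIES

Throughout, $a\in[1,2]^N$, $K\ge1$, and $f$ is concave and twice continuously differentiable with $-f''\le K$ on $[0,a(N)]$. We do not need $f$ to be increasing. Where stated, we also assume
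$$-f''\ge1\quad\text{on }[0,a(N)].\tag{1}$$
After scaling $f$, these conditions say that its curvature varies by a bounded factor. For example, the exponential utility with risk tolerance $n$, scaled to $f(t)=-e^2n^2e^{-t/n}$, satisfies them with $K=e^2$.

Unless we say otherwise, implied constants and the meaning of "large" depend only on $K$. We write $\log$ for the logarithm to base 2.

Let $G_t(u):=f(t)+f'(t)(u-t)$. The *gradient inequality* at $t$ is $w\le G_t(ax)$. For $t,u\in[0,a(N)]$,
$$0\le G_t(u)-f(u)\le K(u-t)^2/2.\tag{2}$$
Under (1), the lower bound improves to $(u-t)^2/2$.

**2.1. Seeds.** A *valid inequality* will always mean $w\le\ell(x)$, where $\ell$ is affine and $\ell(y)\ge f(ay)$ for all $y\in\{0,1\}^N$. A binary point at which equality holds is *tight*.

**Definition 1.** A valid inequality is *$k$-seeded* if some face of $[0,1]^N$ of dimension $q$, with $1\le q\le k$, contains $q+1$ affinely independent tight points. We write $E_k(x)$ for the infimum of $\ell(x)-f(ax)$ over all $k$-seeded inequalities.

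**Lemma 1.** *Let $P$ be a nonsingular $q\times q$ matrix with entries in $\{0,\pm1\}$. For all $u,v\in\mathbb R^q$ and all $i,j$,*
$$|u_i|\le q^{q/2}\|Pu\|_\infty,\qquad |u_iv_j-u_jv_i|\le q^{q/2}\|Pu\|_\infty\|Pv\|_\infty .$$

*Proof.* Replacing column $i$ of $P$ by $Pu$ multiplies the determinant by $u_i$. For $i\ne j$, replacing columns $i,j$ by $Pu,Pv$ multiplies it by $u_iv_j-u_jv_i$. Now use $|\det P|\ge1$ and Hadamard's inequality. $\square$

**Corollary 1.** *Every $k$-seeded inequality has tight points $y,y'$ with $|ay-ay'|\ge k^{-k/2}$.*

*Proof.* Let $y^0,\dots,y^q$ be the points in Definition 1. Apply Lemma 1 to the matrix with rows $y^j-y^0$ and to $u=a$, both restricted to the free coordinates of the face. Since $a_i\ge1$, some $|a(y^j-y^0)|$ is at least $q^{-q/2}$. $\square$

**2.2. Continuous relaxation.** The *depth* of a valid inequality is
$$\mu:=\max\{f(ax)-\ell(x):x\in[0,1]^N\}.$$
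The next proposition writes every valid inequality as a gradient inequality that has been lowered at one vertex and tilted upward from there. It uses the observation of [1, Section 2.2] that the continuous problem has an optimal solution with at most one fractional coordinate.

**Proposition 1.** *Every valid inequality has depth $\mu\le K/2$. Moreover, there are $t\in[0,a(N)]$, $v\in\{0,1\}^N$, and $b\ge\mathbf 0$ such that $|av-t|\le1$ and*
$$\ell(x)=G_t(ax)-\mu+\sum_{i\in N}b_i|x_i-v_i|\qquad\text{for all }x\in[0,1]^N.\tag{3}$$

*Proof.* Let $x^\circ$ attain the depth and put $t=ax^\circ$. Every minimizer of $\ell$ on $\{x\in[0,1]^N:ax=t\}$ also attains the depth. We may therefore take $x^\circ$ to be a vertex of this polytope, so that it lies on an edge of the cube. On that edge $\ell$ dominates the linear interpolant of $f(ax)$, whose error is at most $K\cdot2^2/8$. Hence $\mu\le K/2$.

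By first-order optimality, $x^\circ$ minimizes the affine function $\ell(x)-G_t(ax)$ over the cube, with value $-\mu$. The endpoint $v$ of the edge nearest to $x^\circ$ is then also a minimizer, and $|av-t|\le1$. Expanding the affine function around $v$ gives (3). $\square$

In particular, the upper boundary of $\operatorname{conv}(F)$ lies between $f(ax)-K/2$ and $f(ax)$. The excess of an inequality thus equals its vertical distance from $\operatorname{conv}(F)$, up to $K/2$.

**2.3. Subset sums.**

**Definition 2.** A set $C\subseteq N$ of size $d$ is *evenly spread* if every interval $I\subseteq[1,2]$ of length $|I|\ge d^{-2/3}$ contains between $0.9|I|d$ and $1.1|I|d$ of the weights $a_i$, $i\in C$.

For $a_i=1+i/n$ and $n\ge1000$, the set $N$ is evenly spread. A set of $d$ independent uniform weights is evenly spread with probability $1-\exp(-\Omega(d^{1/3}))$ for large $d$. To see this, divide $[1,2]$ into $\lceil100d^{2/3}\rceil$ equal cells. By Chernoff's bound, every cell count is within 1% of its mean with this probability. Each interval $I$ as above is approximated from inside and outside by unions of cells, to within $0.02|I|$.

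For $0<\varepsilon\le1$, call $B\subseteq N$ *$\varepsilon$-fine*, with *center* $z$, if every number in $[z-1,z+1]$ is within $\varepsilon$ of $a(U)$ for some $U\subseteq B$. Necessarily $0\le z\le2|B|$.

**Lemma 2.** *Let $C$ be evenly spread of large size $d$, and let $d^{-0.65}\le\varepsilon\le1/2$. There is an $m=O(\log(1/\varepsilon))$ such that every $W\subseteq C$ with $|W|\ge0.9d$ contains $\lfloor d/(5m)\rfloor$ disjoint $\varepsilon$-fine sets of size $m$.*

*Proof.* Let $L\ge3$ be the least integer with $(L+7)2^{-L}\le\varepsilon$. Put $M=2^L$ and $m=2(L+6)$. Then $M=O(\varepsilon^{-1}\log(1/\varepsilon))$, so $M\le d^{2/3}$. Divide $[1,2]$ into $M$ equal cells.

Any $0.7d$ items of $C$ occupy at least $0.7M/1.1>5M/8$ cells. For $1\le j\le M/4$, the set of occupied cell indices and its translate by $j$ both lie in $\{1,\dots,5M/4\}$, so they intersect. Hence two of the items have weights whose difference is within $1/M$ of $j/M$.

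Remove one such pair from $W$ for each $j=1,2,4,\dots,M/8$, and eight pairs for $j=M/4$. These $L+6$ pairs form a set $B$ of size $m$. Every integer in $[0,2M]$ is a sum of some of the chosen values of $j$. Let $s$ be the total weight of the lighter items of the pairs. By selecting one item from each pair, we can approximate any number in $[s,s+2]$ within $(L+7)/M\le\varepsilon$. Thus $B$ is $\varepsilon$-fine.

Repeating this $\lfloor d/(5m)\rfloor$ times removes at most $0.2d$ items, so at least $0.7d$ items are available at every step. $\square$

**Corollary 2.** *Let $N$ be evenly spread with $n$ large. If $|Q|\le n/100$ and $a(N)/6\le u\le5a(N)/6$, then some $S\subseteq N\setminus Q$ satisfies $|a(S)-u|\le n^{-5/8}$.*

*Proof.* Take an $n^{-5/8}$-fine set $B\subseteq N\setminus Q$ of size $O(\log n)$, with center $z$. Then $0\le u-z\le a(N\setminus(Q\cup B))$. Add items outside $Q\cup B$ one at a time until their weight is within 1 of $u-z$, and finish with a subset of $B$. $\square$

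## 3. STRENGTH OF VALID INEQUALITIES

**3.1. Submodular and lifted formulations.** Let $\rho_i(S):=h(S\cup i)-h(S)$. For $S\subseteq N$, the submodular inequalities are
$$w\le h(S)-\sum_{i\in S}\rho_i(N\setminus i)(1-x_i)+\sum_{i\notin S}\rho_i(S)x_i,\tag{4}$$
$$w\le h(S)-\sum_{i\in S}\rho_i(S\setminus i)(1-x_i)+\sum_{i\notin S}\rho_i(\emptyset)x_i.\tag{5}$$
The first lifted family of [1] is
$$w\le h(S)+\sum_{i\in S}\gamma(-a_i)(1-x_i)+\sum_{i\notin S}\rho_i(S)x_i,\tag{6}$$
where $\gamma$ is the least concave majorant on $\mathbb R_-$ of
$$\zeta(s):=\max_{T\subseteq N\setminus S}\Big\{f(a(S)+a(T)+s)-\sum_{i\in T}\rho_i(S)\Big\}-h(S).$$
The second lifted family strengthens (5) in a symmetric way. Each of these inequalities is tight at $S$ and at a set differing from $S$ in one element, so each is 1-seeded.

**Proposition 2.** *Assume (1), let $n$ be large, and let $x\in[1/4,3/4]^N$. Every inequality (4) or (5) has excess $\Omega(n^2)$ at $x$. Some inequality (6) has excess at most $4Kn+K/2$ at $x$.*

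*Proof.* Put $t=a(S)$. By submodularity and (2),
$$\rho_i(N\setminus i)\le\rho_i(S\setminus i)\le f'(t)a_i+2K\quad(i\in S),$$
$$\rho_i(\emptyset)\ge\rho_i(S)\ge f'(t)a_i-2K\quad(i\notin S).$$
So (4) and (5) satisfy $\ell(x)\ge G_t(ax)-2Kn$. If $|S|$ or $|N\setminus S|$ is below $n/10$, then $|ax-t|\ge n/20$, and the excess is at least $n^2/800-2Kn$.

Otherwise, (1) gives $\rho_i(N\setminus i)\le a_i(f'(t)-n/10+2)$ and $\rho_i(\emptyset)\ge a_i(f'(t)+n/10-2)$. In either inequality, at least $n/10$ variables then contribute at least $(n/10-2)/4$ each to $\ell(x)-G_t(ax)$. This proves the first claim.

For the second, choose $S$ with $|t-ax|\le1$. By [1, Proposition 5], an optimal $T$ for $\zeta(s)$ is found by adding items in nonincreasing order of weight while $a(T)+s<0$ and items remain. In particular $a(T)+s\le2$. Hence $\zeta(0)=0$, and $\zeta$ is continuous and piecewise differentiable with slope at least $f'(t+2)$.

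It follows that $\zeta(s)\le f'(t+2)s$ for $s\le0$. The right side is linear, so it also bounds $\gamma$. Therefore $\gamma(-a_i)\le-f'(t)a_i+4K$. Since $\rho_i(S)\le f'(t)a_i$, we get $\ell(x)\le G_t(ax)+4Kn$, and (2) completes the proof. $\square$

**3.2. A lower bound for all liftings.** An inequality of positive depth lies below $G_t$ near the vertex $v$ in (3). To be valid, it must rise back almost to $G_t$ at every binary point whose weight is close to $t$. If such points can be reached from $v$ in many disjoint ways, the total tilt must be large. The next proposition makes this precise.

**Proposition 3.** *Let $0<\delta\le1/8$, $\varepsilon=\sqrt{\delta/K}$, and $J\ge\max\{500,2K\}$. Let $\bar x\in[0,1]^N$ have all its coordinates in $[1/4,3/4]$ on $J$ disjoint $\varepsilon$-fine sets of a common size $m$. Suppose that $-f''\ge1$ at all points of $[0,a(N)]$ within $2\sqrt J$ of $a\bar x$. If a valid inequality has either*

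1. *depth at least $\delta$, or*
2. *two tight points whose weights differ by at least $\sqrt{8\delta}$,*

*then $\ell(\bar x)-f(a\bar x)\ge J\delta/400$.*

*Proof.* Write $\ell$ in the form (3). If $|a\bar x-t|\ge\sqrt J$, then
$$G_t(a\bar x)-f(a\bar x)=\int_t^{a\bar x}(a\bar x-u)(-f''(u))\,du\ge J/2,$$
and the excess is at least $(J-K)/2\ge J/4$. So assume $|a\bar x-t|<\sqrt J$.

*Claim 1.* $\mu\ge\delta$.

Only the second alternative needs proof. One of the two tight points, say $y$, has $|ay-t|\ge\sqrt{2\delta}$. Since $-f''\ge1$ within distance 1 of $t$, we have $G_t(ay)-f(ay)\ge\delta$. By (3), $0=\ell(y)-f(ay)\ge\delta-\mu$, which proves the claim.

Put $u_i=|\bar x_i-v_i|$ and $Z=\sum_ib_iu_i$.

*Claim 2.* Some $y\in\{0,1\}^N$ has $|ay-t|\le\varepsilon$ and $\sum_ib_i|y_i-v_i|\le84Z/J$.

For $j\in\{0,1\}$, let $P_j=\sum_{i:v_i=j}a_iu_i$. Since $u_i\ge1/4$ on the fine sets, $P_0+P_1\ge Jm/4$. Also
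$$|P_0-P_1|=|a\bar x-av|\le\sqrt J+1\le J/20.$$
Hence $P_0,P_1\ge Jm/10$.

One of the fine sets, say $B$, has $\sum_{i\in B}b_i\le4Z/J$. Let $z$ be its center, and put
$$\Delta=t-z-\sum_{i\notin B}a_iv_i.$$
Then $|\Delta|\le1+2m\le3m$. We will flip a set $U\subseteq N\setminus B$ of coordinates of $v$ so that the weight changes by an amount within 1 of $\Delta$. If $|\Delta|\le1$, take $U=\emptyset$.

Suppose $\Delta>1$. The items $i\notin B$ with $v_i=0$ have total weight at least $P_0-2m>3m$. Add them to $U$ in nondecreasing order of $b_i/a_i$, stopping as soon as $a(U)\ge\Delta-1$. Then $a(U)\le\Delta+1\le4m$.

Let $r$ be the last ratio used. The unused items of this class have $b_i\ge ra_i$, and the sum of $a_iu_i$ over them is at least $P_0-6m\ge Jm/20$. Thus $Z\ge rJm/20$, and
$$\sum_{i\in U}b_i\le4mr\le80Z/J.$$
The case $\Delta<-1$ is the same, using the items with $v_i=1$.

Define $y$ outside $B$ by flipping $U$ in $v$. Then $t-\sum_{i\notin B}a_iy_i\in[z-1,z+1]$, so $y$ can be completed on $B$ to satisfy $|ay-t|\le\varepsilon$. As $y$ and $v$ differ only on $B\cup U$, the claim follows.

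Validity at $y$, together with (2), (3), and Claim 1, gives
$$0\le\ell(y)-f(ay)\le\frac{K\varepsilon^2}{2}-\mu+\frac{84Z}{J}\le-\frac\mu2+\frac{84Z}{J}.$$
So $Z\ge J\mu/168$. By (3),
$$\ell(\bar x)-f(a\bar x)\ge Z-\mu\ge(J/168-1)\delta\ge J\delta/400.\qquad\square$$

**Corollary 3.** *There is a constant $c_0=c_0(K)>0$ with the following property. Let $C$ be evenly spread of large size $d$, and let $k^k\le d^{5/4}$. Let $\bar x\in[0,1]^N$ have $\bar x_i\in[1/4,3/4]$ for at least $0.9d$ indices $i\in C$. Suppose that $-f''\ge1$ at all points of $[0,a(N)]$ within $\sqrt d$ of $a\bar x$. Then*
$$E_k(\bar x)\ge\beta_k(d):=c_0\,d\,k^{-k-2}.$$

*Proof.* Take $\delta=k^{-k}/8$. Then $\varepsilon=\sqrt{\delta/K}$ lies in $[d^{-0.65},1/2]$. Lemma 2 supplies $J=\lfloor d/(5m)\rfloor$ fine sets among the stated indices, with $m=O(k\log 2k)$.

Since $m=O(\log d)$, the number $J$ is large. Also $2\sqrt J\le\sqrt d$ and $J=\Omega(d/k^2)$. By Corollary 1, every $k$-seeded inequality satisfies the second alternative of Proposition 3. $\square$

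**3.3. Inequalities from flat simplices.** Corollary 1 suggests where to look for strong seeds: their tight points should be affinely independent and yet have almost equal weights. We use the following theorem of Alon and Vũ, who also applied it to construct flat 0-1 simplices.

**Lemma 3** ([2]; see also [18]). *There is an absolute constant $A_0$ such that, for every $p$, some nonsingular $p\times p$ matrix with 0-1 entries has an inverse with an entry of absolute value at least $p^{p/2}A_0^{-p}$.*

We need a simplex that is flat in a direction whose coordinates all lie in $[1,2]$.

**Lemma 4.** *For every $k\ge1$ there are $q\in\{1,\dots,k\}$, $\alpha\in[1,2]^q$, and affinely independent $p^0,\dots,p^q\in\{0,1\}^q$ such that*
$$|\alpha(p^j-p^0)|\le2^{O(k)}k^{-k/2}\qquad\text{for all }j.$$

*Proof.* For bounded $k$, take $q=1$. For large $k$, put $q=k$, $r=\lceil\sqrt{k\ln k}\,\rceil$, and $p=k-4r-6$. Take the matrix of Lemma 3, and let $\chi$ be the largest absolute value of an entry of its inverse. Since $(k-p)\log k=O(k)$, we have $1/\chi\le2^{O(k)}k^{-k/2}$.

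Divide a column of the inverse containing such an entry by $\chi$, and call the result $\xi$. Then $\|\xi\|_\infty=1$. The origin $u^0$ and the rows $u^1,\dots,u^p$ of the matrix are affinely independent, and $|\xi(u^j-u^0)|\le1/\chi$.

These properties survive if we complement a coordinate in all the points and negate the same coordinate of $\xi$. Do this independently with probability $1/2$ for each coordinate. By Hoeffding's inequality, the number of ones in a given point differs from $p/2$ by more than $r$ with probability at most $2k^{-2}$. We may therefore assume that the numbers of ones in $u^0,\dots,u^p$ differ by at most $2r$.

Set $\alpha_i=(3+\xi_i)/2$ for $i\le p$. Append $4r$ *padding* coordinates of weight $3/2$ and six *unit* coordinates of weight 1. Let $p^0$ extend $u^0$ by setting half of the padding coordinates and half of the unit coordinates to one. Put
$$V=\{y\in\{0,1\}^k:|\alpha(y-p^0)|\le1/\chi\}.$$
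It suffices to show that $V$ affinely spans $\mathbb R^k$. Suppose that $\phi(y-p^0)=0$ for all $y\in V$. Each of the following changes to $p^0$ gives a point of $V$.

- Exchange a one and a zero among the padding coordinates, or among the unit coordinates. Hence $\phi$ has a constant value $\phi'$ on the former and a constant value $\phi''$ on the latter.
- Replace two padding items by three unit items. Hence $2\phi'=3\phi''$.
- Replace $u^0$ by $u^j$, and adjust the padding to preserve the number of ones. Hence $\sum_{i\le p}(\phi_i-\phi')(u^j_i-u^0_i)=0$ for all $j$, so $\phi_i=\phi'$ for $i\le p$.
- Flip a coordinate $i$ with $|\xi_i|=1$, and compensate with $\alpha_i\in\{1,2\}$ unit items. Hence $\phi'=\alpha_i\phi''$.

As $\alpha_i\ne3/2$ in the last step, these equations force $\phi=\mathbf 0$. $\square$

**Proposition 4.** *There is a constant $A=A(K)$ with the following property. Assume (1), let $N$ be evenly spread with $n$ large, and let $k^k\le n^{5/4}$. Put $\omega=(A/k)^{k/2}$. For every $t\in[a(N)/5,4a(N)/5]$, some $k$-seeded inequality satisfies*
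$$\ell(x)\le G_t(ax)+\omega|ax-t|+n\omega^2\qquad\text{for all }x\in[0,1]^N.\tag{7}$$

*Proof.* Put $H=k^{k/2}\le n^{5/8}$. We write $X\lesssim Y$ for $X\le2^{O(k)}Y$.

*The restriction.* Take $q,\alpha,p^0,\dots,p^q$ from Lemma 4. Every subinterval of $[1,2]$ of length $n^{-2/3}$ contains at least $0.9n^{1/3}\ge k$ weights. After renumbering the items, we may thus assume that $|a_i-\alpha_i|\le n^{-2/3}$ for $i\in Q:=\{1,\dots,q\}$.

By Corollary 2, choose $S\subseteq N\setminus Q$ so that $a(S)+\sum_{i\in Q}a_ip^0_i$ is within $n^{-5/8}$ of $t$. Let $\Phi$ be the face of the cube with $x_i=1$ on $S$ and $x_i=0$ outside $S\cup Q$. Let $y^j$ be the vertex of $\Phi$ that equals $p^j$ on $Q$. Then
$$s:=\max_j|ay^j-t|\lesssim1/H.$$

*The seed.* Let $\bar y$ be the average of $y^0,\dots,y^q$. Choose a facet $w\le\ell_0(x)$ of $\operatorname{conv}(F\cap(\Phi\times\mathbb R))$ that attains the upper boundary of this polyhedron at $\bar y$. It has $q+1$ affinely independent tight points in $\Phi$, and $\ell_0(\bar y)\le f(a\bar y)$.

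The function $g(x)=\ell_0(x)-G_t(ax)$ is affine on $\Phi$. By (2), $g(\bar y)\le0$ and $g(y^j)\ge-Ks^2/2$ for every $j$. Hence
$$|g(y^j)|\le qKs^2/2\lesssim H^{-2}.$$
Let $\pi\in\mathbb R^Q$ be the coefficient vector of $g$, and let $P$ have rows $p^j-p^0$. Then $\|P\pi\|_\infty\lesssim H^{-2}$ and $\|Pa_Q\|_\infty\lesssim H^{-1}$. With $\theta=\pi_1/a_1$, the two bounds of Lemma 1 give
$$|\theta|\lesssim H^{-1},\qquad|\pi_i-\theta a_i|\lesssim H^{-2}\quad(i\in Q).$$

On $\Phi$, write $g(x)=\theta(ax-t)+\psi(x_Q)$ with $\psi$ affine. The coefficients of $\psi$ and its value at $p^0$ are all $\lesssim H^{-2}$ in absolute value. So $R:=\max_{[0,1]^Q}|\psi|\lesssim H^{-2}$.

*The lifting.* Let $D(x)=\sum_{i\in S}(1-x_i)+\sum_{i\notin S\cup Q}x_i$, and define
$$\ell(x)=G_t(ax)+\theta(ax-t)+\psi(x_Q)+(R+\theta^2/2)D(x).$$
This agrees with $\ell_0$ on $\Phi$. At a binary point $x\notin\Phi$ we have $D(x)\ge1$, so (1) gives
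$$\ell(x)-f(ax)\ge\tfrac12(ax-t)^2+\theta(ax-t)+\tfrac12\theta^2\ge0.$$
The inequality is therefore valid and $k$-seeded. Since $D(x)\le n-1$, it satisfies (7) when $A$ is large enough. $\square$

**Theorem 1.** *Assume (1), let $N$ be evenly spread with $n$ large, and let $k^k\le n^{5/4}$. For every $x\in[1/4,3/4]^N$,*
$$c_0\,n\,k^{-k-2}\ \le\ E_k(x)\ \le\ A^k\,n\,k^{-k}.$$

*Proof.* Apply Corollary 3 with $C=N$, and Proposition 4 with $t=ax$. $\square$

## 4. CONSTRAINT GENERATION

We now consider optimizing a linear function over $F$:
$$z^*:=\max\{f(ax)-cx:x\in\{0,1\}^N\}.$$
For a family $\mathcal L$ of valid inequalities, let $z_{IP}(\mathcal L)$ be the maximum of $w-cx$ subject to $\mathcal L$ and $x\in\{0,1\}^N$. Let $z_{LP}(\mathcal L)$ be the same maximum with $x\in[0,1]^N$. Then $z^*\le z_{IP}(\mathcal L)\le z_{LP}(\mathcal L)$.

For every $c$, a single gradient inequality achieves
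$$z_{LP}\le z^*+K/2.\tag{8}$$
Indeed, Proposition 1 applied to the valid inequality $w\le z^*+cx$ gives a $t$ with $G_t(ax)-cx\le z^*+K/2$ on the cube.

The algorithm of [1, Section 4] represents the utility constraint only through the inequalities it generates. If these form the family $\mathcal L$, it cannot prove a bound below $z_{IP}(\mathcal L)$. This remains true for any branching rule, and with any further cuts deduced from $\mathcal L$ and integrality.

Lifting at the nodes of the search tree is covered too. An inequality valid on a face of the cube becomes globally valid when we add a large multiple of the $\ell_1$-distance to that face, and this preserves its seed. Thus the next proposition bounds the total number of $k$-seeded cuts generated by such an algorithm.

**Proposition 5.** *Let $C$ be evenly spread of large size $d$, let $k^k\le d^{5/4}$, and suppose that $-f''\ge1$ on $[0,a(C)]$. Suppose that $|t^*-a(C)/2|\le1$ and that $\bar c:=c-f'(t^*)a\ge\mathbf 0$. Every family $\mathcal L$ of fewer than $2^{d/100}/(d+1)$ inequalities, all $k$-seeded, satisfies*
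$$z_{IP}(\mathcal L)\ge z^*+\beta_k(d)-2K-\sum_{i\in C}\bar c_i.$$

*Proof.* Let $Y$ be the set of binary points supported on $C$ with $|ay-a(C)/2|\le1$. Start from any binary point supported on $C$, and flip its coordinates in $C$ in a fixed order. The weight ends at its reflection about $a(C)/2$ and moves in steps of at most 2, so the path meets $Y$. Each point lies on at most $d+1$ such paths. Hence $|Y|\ge2^d/(d+1)$.

Put $z_0=f(t^*)-f'(t^*)t^*$. By (2) and $\bar c\ge\mathbf 0$, we have $z^*\le z_0$, and
$$f(ay)-cy\ge z_0-2K-\sum_{i\in C}\bar c_i\qquad(y\in Y).\tag{9}$$

*Claim.* For each $k$-seeded inequality, the set $Y'=\{y\in Y:\ell(y)<f(ay)+\beta_k(d)\}$ has at most $2^{0.99d}$ elements.

Suppose not, and let $\bar x$ be the average of $Y'$. Subadditivity of entropy gives $\log|Y'|\le\sum_{i\in C}\operatorname{ent}(\bar x_i)$, where $\operatorname{ent}$ is the binary entropy function. Since $\operatorname{ent}(1/4)<0.82$, at least $0.9d$ of these coordinates lie in $[1/4,3/4]$.

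Also $|a\bar x-a(C)/2|\le1$, so Corollary 3 applies and gives $\ell(\bar x)\ge f(a\bar x)+\beta_k(d)$. But averaging over $Y'$ and using the concavity of $f$ gives the opposite strict inequality. This proves the claim.

The sets $Y'$ for the members of $\mathcal L$ therefore do not cover $Y$. Some $y\in Y$ has $\ell(y)\ge f(ay)+\beta_k(d)$ for every inequality in $\mathcal L$, and (9) finishes the proof. $\square$

**Theorem 2.** *Assume (1), let $N$ be evenly spread, and let $c=f'(a(N)/2)\,a$. Fix $0<\eta<1/5$, and let $n$ be large in terms of $K$ and $\eta$.*

1. *If $k\le(1-\eta)\log n/\log\log n$, then every family of at most $2^{n/101}$ inequalities, all $k$-seeded, has*
$$z_{IP}\ge z^*+c_0nk^{-k-2}-2K\ge z^*+n^{\eta/2}.$$
2. *If $k\ge(1+\eta)\log n/\log\log n$, then some two $k$-seeded inequalities have $z_{LP}\le z^*+n^{-\eta/2}$.*

*Proof.* Put $t^*=a(N)/2$ and $z_0=f(t^*)-f'(t^*)t^*$. In the first case $k\le\log n$ and $k^k\le n^{1-\eta}$. The assertion follows from Proposition 5 with $C=N$ and $\bar c=\mathbf 0$.

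In the second case we may take $k=\lceil(1+\eta)\log n/\log\log n\rceil$. Then $k^k=n^{1+\eta+o(1)}\le n^{5/4}$, and $\omega^2=n^{-1-\eta+o(1)}$. Let $\ell_+$ and $\ell_-$ be given by Proposition 4 at $t^*+\omega$ and $t^*-\omega$.

By (1), $f'(t^*+\omega)\le f'(t^*)-\omega$. So for $u\ge t^*$,
$$G_{t^*+\omega}(u)\le G_{t^*}(u)+K\omega^2/2-\omega(u-t^*).$$
Also $\omega|u-t^*-\omega|\le\omega(u-t^*)+\omega^2$. By (7),
$$\ell_+(x)\le G_{t^*}(ax)+(n+K+1)\omega^2\qquad\text{whenever }ax\ge t^*.$$
The same bound holds for $\ell_-$ when $ax\le t^*$. Hence $z_{LP}\le z_0+n^{-\eta+o(1)}$. Finally, Corollary 2 and (2) give $z^*\ge z_0-Kn^{-5/4}/2$. $\square$

For $k=1$, the theorem says that any $2^{n/101}$ of the inequalities of [1, 11, 15] for $F$ leave a gap $\Omega(n)$, even if the resulting integer program is solved exactly. By (8), one gradient inequality leaves a gap of at most $K/2$ without branching.

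## 5. RANDOM INSTANCES

Theorems 1 and 2 hold with high probability for independent uniform weights. In this section we prove two further results for random data.

**5.1. Seeds of linear size.** Random weights have exponentially dense subset sums, which lets us apply Proposition 3 to much larger seeds.

**Lemma 5** (Lueker [13], in the form of [4, Theorem 1]). *There is an absolute constant $A_1$ with the following property. Let $0<\varepsilon<1/3$, and draw at least $A_1\log(1/\varepsilon)$ numbers independently and uniformly from $[-1,1]$. With probability at least $1-\varepsilon$, every point of $[-1,1]$ is within $\varepsilon$ of a subset sum.*

**Theorem 3.** *There is a constant $\nu=\nu(K)>0$ with the following property. Let the weights be independent and uniform on $[1,2]$. With probability tending to one, for every $f$ satisfying (1) and every $k\le\nu n$,*
$$E_k(x)>0\qquad\text{for all }x\in[1/4,3/4]^N.$$
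*In particular, no facet of $\operatorname{conv}(F)$ that contains a point over this box is $k$-seeded.*

*Proof.* Let $J=\lceil\max\{500,2K\}\rceil$, and fix $J$ disjoint sets of size $m=\lfloor n/J\rfloor$. Split each set into pairs, with at most one item left over.

The difference of the weights in a pair has density $1-|u|$ on $[-1,1]$. It can therefore be generated as a mixture that is uniform on $[-1/2,1/2]$ with probability $1/2$. With probability tending to one, at least $m/5$ pairs in each set use this uniform component.

Divide these pairs into two nearly equal groups, and apply Lemma 5, scaled by $1/2$, to each group. For some $\nu_1=\nu_1(K)>0$, with probability tending to one, the subset sums of the differences in each set approximate all of $[-1,1]$ within $2^{-2\nu_1n}$. Selecting one item per pair shows that all $J$ sets are $2^{-2\nu_1n}$-fine.

Put $\sigma=2^{-\nu_1n}$, and choose $0<\nu<1/2$ with $\operatorname{ent}(\nu)+\nu<\nu_1$. At most $2^{(\operatorname{ent}(\nu)+\nu)n}$ nonzero vectors $u\in\{0,\pm1\}^N$ have support of size at most $\nu n$. Each satisfies $|au|\le\sigma$ with probability at most $2\sigma$. So, with probability tending to one, none does.

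A $k$-seeded inequality has two distinct tight points differing in at most $k$ coordinates. Their weights thus differ by at least $\sigma$. Apply Proposition 3 with $\delta=\sigma^2/8$, noting that $\sqrt{\delta/K}\ge2^{-2\nu_1n}$ for large $n$. It gives $E_k(x)\ge J\delta/400>0$.

The last assertion holds because every point of $\operatorname{conv}(F)$ satisfies $w\le f(ax)$. $\square$

**5.2. Exponential utility with random prices.** The prices in Theorem 2 are proportional to the weights. Proposition 5 also applies when the unit prices are independent and vary by a constant factor. Here we do not assume (1).

**Theorem 4.** *For every fixed $k$ there is a $\kappa>0$ with the following property. Let $a_i$ be uniform on $[1,2]$ and $r_i$ uniform on $[1/2,1]$, all independent. Let $c_i=r_ia_i$ and $f(t)=\lambda(1-e^{-t/\lambda})$, where $\lambda=\lambda(n)\to\infty$ and $\lambda\le\kappa\sqrt n$. With probability tending to one, every family of at most $2^{\lambda/200}$ inequalities, all $k$-seeded, has $z_{IP}\ge z^*+\kappa$. A single gradient inequality has $z_{LP}\le z^*+1/(2\lambda)$.*

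*Proof.* Put $t^*=\lambda\ln2$, so that $f'(t^*)=1/2$. Sort the items by increasing $r_i$, and let $C$ be the shortest initial segment with $a(C)\ge2t^*$. For large $n$ it exists, $|t^*-a(C)/2|\le1$, and its size $d$ lies in $[0.69\lambda,1.5\lambda]$.

The weights in this order are still independent and uniform. By a union bound over the possible values of $d$, the set $C$ is evenly spread with probability tending to one.

The number of items with $r_i\le1/2+\lambda/n$ is binomial with mean $2\lambda$, so it exceeds $1.5\lambda$ with probability tending to one. In that event $c_i-a_i/2\le2\lambda/n$ for all $i\in C$. Also $c_i-a_i/2\ge0$ for all $i\in N$.

Now multiply $f$ and $c$ by $e^2\lambda$. Then $-f''\le K:=e^2$ on $[0,a(N)]$, and $-f''\ge1$ on $[0,2\lambda]\supseteq[0,a(C)]$. Moreover $\sum_{i\in C}\bar c_i\le2e^2\kappa^2d$, and $2^{\lambda/200}<2^{d/100}/(d+1)$ for large $\lambda$. Proposition 5 gives a scaled gap of at least
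$$(c_0k^{-k-2}-2e^2\kappa^2)\,d-2e^2.$$
For sufficiently small $\kappa$ and large $\lambda$, this exceeds $e^2\lambda\kappa$. Undoing the scaling proves the first assertion. The second follows from (8) by the same scaling. $\square$

With $\lambda=\kappa\sqrt n$, a constraint generation algorithm of the kind described in Section 4 thus needs $2^{\Omega(\sqrt n)}$ cuts on these instances if its seeds have bounded size.

## 6. CONCLUDING REMARKS

For evenly spread weights and bounded curvature ratio, we determined the strength of lifting from $k$ variables over the central box. The bounds match up to a factor $2^{O(k)}$ whenever $k^k\le n^{5/4}$. The inequalities of Ahmed and Atamtürk already have the best order attainable there with bounded $k$. Exact lifting, other lifting orders, and simultaneous lifting can improve only the constant. The results suggest keeping gradient inequalities in the formulation alongside lifted ones, even when the latter define facets.

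Our bounds are additive and asymptotic, and the constants are too small to predict running times at the sizes tested in [1]. The assumption on the weights matters: for equal weights, the secants of $f$ between consecutive attainable weights are 1-seeded and, with the variable bounds, describe $\operatorname{conv}(F)$. Finally, the inequalities of Proposition 4 come from a simultaneous lifting that need not be maximal. We do not know whether exact sequential lifting from seeds of the same size attains the same bound.

## REFERENCES

[1] S. Ahmed and A. Atamtürk. Maximizing a class of submodular utility functions. *Mathematical Programming*, 128:149–169, 2011.

[2] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79:133–160, 1997.

[3] V. Chvátal. Hard knapsack problems. *Operations Research*, 28:1402–1411, 1980.

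[4] A. da Cunha, F. d'Amore, F. Giroire, H. Lesfari, E. Natale, and L. Viennot. Revisiting the random subset sum problem. arXiv:2204.13929, 2022.

[5] S. S. Dey, M. Molinaro, and Q. Wang. How good are sparse cutting-planes? arXiv:1405.1789, 2014.

[6] M. A. Duran and I. E. Grossmann. An outer-approximation algorithm for a class of mixed-integer nonlinear programs. *Mathematical Programming*, 36:307–339, 1986.

[7] Z. Gu, G. L. Nemhauser, and M. W. P. Savelsbergh. Lifted cover inequalities for 0-1 integer programs: Complexity. *INFORMS Journal on Computing*, 11:117–123, 1999.

[8] J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7:484–492, 1994.

[9] B. Hunsaker and C. A. Tovey. Simple lifted cover inequalities and hard knapsack problems. *Discrete Optimization*, 2:219–228, 2005.

[10] V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425, 2015.

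[11] K. Li, Y.-R. Wang, W.-K. Chen, and Y.-H. Dai. On strong valid inequalities for a class of mixed-integer nonlinear sets with box constraints. arXiv:2601.18358, 2026.

[12] I. Ljubić and E. Moreno. Outer approximation and submodular cuts for maximum capture facility location problems with random utilities. *European Journal of Operational Research*, 266:46–56, 2018.

[13] G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures and Algorithms*, 12:51–62, 1998.

[14] G. L. Nemhauser and L. A. Wolsey. *Integer and Combinatorial Optimization*. Wiley, New York, 1988.

[15] X. Shi, O. A. Prokopyev, and B. Zeng. Sequence independent lifting for a set of submodular maximization problems. *Mathematical Programming*, 196:69–114, 2022.

[16] J. Yu and S. Ahmed. Maximizing a class of submodular utility functions with constraints. *Mathematical Programming*, 162:145–164, 2017.

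[17] E. Zemel. Lifting the facets of zero-one polytopes. *Mathematical Programming*, 15:268–277, 1978.

[18] G. M. Ziegler. Lectures on 0/1-polytopes. In *Polytopes: Combinatorics and Computation*, pages 1–41. Birkhäuser, Basel, 2000.
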